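\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\LD}{\mathcal{L}_{\mathcal{D}}}
\newcommand{\LS}{\widehat{\mathcal{L}}_S}

\title{Drop a Trial and Generalize: An Elementary Proof of the\\ PAC-Bayesian Bound for Binary Activated Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the PAC-Bayesian generalization bound of Letarte, Germain, Guedj and Laviolette for deep networks with sign activations. The original proof invokes the Seeger--Maurer theorem, whose constant $2\sqrt n$ comes from Stirling's formula, an integral comparison and a numerical check of small sample sizes. Our proof has two ingredients: (i) dropping a trial cannot decrease the largest possible probability of $k$ successes, which reduces the constant $2\sqrt n$ to a telescoping product and a telescoping sum; (ii) one change of the bias of a coin gives both the bound and the equality of its two forms. All sample sizes are treated at once, and no PAC-Bayesian or concentration theorem is assumed.
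\end{abstract}

\section{Introduction}

PAC-Bayesian theory is one of the few sources of numerically useful guarantees for neural networks. \citet{letarte} train an aggregation of \emph{binary activated multilayer} (BAM) networks by minimizing such a guarantee. Their main result (their Theorem~3) bounds the generalization loss by an inverted binary Kullback-Leibler divergence, and identifies this quantity with the best of a family of bounds of the type introduced by \citet{catoni}. Its proof quotes the theorem of \citet{seeger} and \citet{maurer}, and a duality lemma of \citet{germain09}. The later derivation of \citet{rodriguez} also starts from the Seeger--Maurer theorem.

Once these citations are unfolded, the difficult step is the inequality
\begin{equation}\label{eq:shtarkov}
\sum_{k=0}^n\binom nk\Big(\frac kn\Big)^k\Big(1-\frac kn\Big)^{n-k}\ \le\ 2\sqrt n\qquad(n\ge1),
\end{equation}
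whose left-hand side is the normalizing sum of \citet{shtarkov}. We know of three routes to it. \citet{maurer} applies Stirling's formula with an explicit remainder and compares a Riemann sum with the arcsine integral. This gives \eqref{eq:shtarkov} for $n\ge8$, and the other cases are checked numerically \citep[Lemma~19]{germain15}. A second route, valid for all $n$, compares each term with the mixture of \citet{kt}. It needs the regret bound of that mixture \citep{wst}, which is proved by analyzing functions such as $t^t(t+\frac12)/(t+1)^{t+1}$. This route underlies the betting proofs of \citet{orabona} and \citet{jang}. A third route rewrites the sum as $\sum_j n!/((n-j)!\,n^j)$ through an identity of Abel type \citep{younsi,agrawal}, after which the new sum remains to be estimated.

We prove \eqref{eq:shtarkov} with no estimate of a factorial, no mixture and no summation identity. In each term, we drop trials until successes and failures are equally many. What remains is the probability of a tie for a fair coin, and these probabilities are easy to sum. The individual facts involved are classical. The contribution is this way of reaching the constant $2\sqrt n$, which we have not found in earlier work. The rest of the proof is the usual Markov and Jensen argument \citep{seeger,maurer,germain09}, which we apply directly to Catoni's form of the bound.

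\textbf{Organisation of the paper.}
Section~\ref{sec:notation} recalls the setting and the theorem, and records the change of bias. Section~\ref{sec:single} proves \eqref{eq:shtarkov} and applies it to one network. Section~\ref{sec:aggregate} passes to aggregations and completes the proof, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{sec:general}, which the proof does not need, recovers the general Seeger--Maurer theorem.

\section{Framework and notation}\label{sec:notation}

We follow the setting of \citet{letarte}. A BAM network has layers of sizes $d_0,\dots,d_L$ with $d_L=1$, and weight matrices $\mathbf W_k\in\R^{d_k\times d_{k-1}}$, collected in a vector $\theta\in\R^D$. Its activation is $\sgn(a)=1$ for $a>0$ and $\sgn(a)=-1$ otherwise.

The network is unfolded into a tree. The root is the output neuron, and each node of layer $k\ge1$ has its own copies of the $d_{k-1}$ neurons of the previous layer as children. Let $D^\dagger$ be the number of edges. Edge weights $\eta\in\R^{D^\dagger}$ define a classifier $g_\eta:\R^{d_0}\to\{-1,1\}$: the leaves hold the input coordinates, and every other node outputs the sign of the weighted sum of its children. Let $\zeta(\theta)\in\R^{D^\dagger}$ give each edge the weight of the network edge that it copies. The \emph{posterior} and the \emph{aggregated predictor} are
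\[
Q_\theta=\mathcal N(\zeta(\theta),I_{D^\dagger})\,,\qquad G_\theta(\x)=\E_{\eta\sim Q_\theta}g_\eta(\x)\,.
\]
Parameters $\mu\in\R^D$, with matrices $\mathbf U_k$, define the \emph{prior} $P=Q_\mu$. We use the same letters for these distributions and their densities. With $\mathbf v=\zeta(\theta)-\zeta(\mu)$, we have $\ln\frac{Q_\theta(\eta)}{P(\eta)}=(\eta-\zeta(\theta))\cdot\mathbf v+\frac12\|\mathbf v\|^2$. Counting the copies of each weight gives
\[
\K(\theta,\mu):=\KL(Q_\theta\|P)=\E_{\eta\sim Q_\theta}\ln\frac{Q_\theta(\eta)}{P(\eta)}
=\frac12\sum_{k=1}^L\Big(\prod_{i=k+1}^Ld_i\Big)\|\mathbf W_k-\mathbf U_k\|_F^2\,.
\]

\subsection{The PAC-Bayesian bound}

The sample $S=\{(\x_i,y_i)\}_{i=1}^n$ is drawn i.i.d.\ from an arbitrary distribution $\D$ on $\R^{d_0}\times\{-1,1\}$. With the linear loss $\ell(y',y)=\frac12(1-yy')$, a predictor $f$ has generalization and empirical losses
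\[
\LD(f)=\E_{(\x,y)\sim\D}\ell(f(\x),y)\,,\qquad \LS(f)=\frac1n\sum_{i=1}^n\ell(f(\x_i),y_i)\,.
\]
Since $\ell$ is affine in its first argument,
\begin{equation}\label{eq:linear}
\LD(G_\theta)=\E_{\eta\sim Q_\theta}\LD(g_\eta)\,,\qquad \LS(G_\theta)=\E_{\eta\sim Q_\theta}\LS(g_\eta)\,.
\end{equation}
Let $\kl(q\|p)=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}$, which is nonnegative because $\ln x\le x-1$. By convention, $0^0=1$, $0\ln\frac0b=0$ for $b\ge0$, and $a\ln\frac a0=\infty$ for $a>0$.

\begin{thm}[\citealp{letarte}, Theorem~3]\label{thm:main}
Fix $n\ge1$, $\delta\in(0,1]$ and $\mu\in\R^D$, and let
$\xi_\theta=\frac1n\big[\K(\theta,\mu)+\ln\frac{2\sqrt n}\delta\big]$.
With probability at least $1-\delta$ over $S\sim\D^n$, every $\theta\in\R^D$ satisfies
\begin{align}
\LD(G_\theta)\ &\le\ \sup\big\{p\in[0,1]:\ \kl\big(\LS(G_\theta)\,\|\,p\big)\le\xi_\theta\big\}\label{eq:klform}\\
&=\ \inf_{C>0}\ \frac{1-\exp\big(-C\,\LS(G_\theta)-\xi_\theta\big)}{1-e^{-C}}\,.\label{eq:cform}
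\end{align}
\end{thm}

\subsection{Elementary building block: changing the bias of a coin}

For $C>0$ and $q,p\in[0,1]$, consider the function of \citet{catoni},
\[
\Delta_C(q,p)=-Cq-\ln(1-p+pe^{-C})\,.
\]
It is bounded and convex in $(q,p)$. For any real $\xi$, solving for $p$ gives
\begin{equation}\label{eq:solve}
\Delta_C(q,p)\le\xi\quad\Longleftrightarrow\quad p\le\frac{1-e^{-Cq-\xi}}{1-e^{-C}}\,.
\end{equation}
The classical exponential tilt turns a coin of bias $p$ into a coin of bias $r=pe^{-C}/(1-p+pe^{-C})$. As $1-r=(1-p)/(1-p+pe^{-C})$, we have
\begin{equation}\label{eq:tilt}
p^q(1-p)^{1-q}\,e^{\Delta_C(q,p)}\ =\ r^q(1-r)^{1-q}\,.
\end{equation}

\section{The simple case of a single network}\label{sec:single}

\textbf{Dropping trials.}
For $0\le k\le n$, let
\[
B_{n,k}(r)=\binom nk r^k(1-r)^{n-k}\,,\qquad M_{n,k}=\max_{0\le r\le1}B_{n,k}(r)\,.
\]
We have $M_{0,0}=1$. For $n\ge1$ the maximum is reached at $r=k/n$, because $B_{n,k}(r)=B_{n,k}(k/n)\,e^{-n\kl(k/n\|r)}$. The next lemma is therefore Inequality~\eqref{eq:shtarkov}.

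\begin{lem}\label{lem:sum}
For every $n\ge1$, we have $\sum_{k=0}^nM_{n,k}\le2\sqrt n$.
\end{lem}

\begin{proof}
For $k<n$, the identity $\binom nk(1-\frac kn)=\binom{n-1}k$ lets us drop a trial:
\begin{equation}\label{eq:drop}
M_{n,k}=B_{n,k}(k/n)=B_{n-1,k}(k/n)\le M_{n-1,k}\,.
\end{equation}
Given $0\le k\le n$, let $m=\min(k,n-k)$. By symmetry, and then by \eqref{eq:drop} applied $n-2m$ times,
\begin{equation}\label{eq:tie}
M_{n,k}=M_{n,m}\le M_{2m,m}=\frac1{4^m}\binom{2m}m=\prod_{i=1}^m\frac{2i-1}{2i}
\le\prod_{i=1}^m\sqrt{\frac{2i-1}{2i+1}}=\frac1{\sqrt{2m+1}}\,,
\end{equation}
where we used $(2i-1)(2i+1)\le(2i)^2$. As $k$ runs from $0$ to $n$, the $n+1$ values of $2m+1$, once sorted, are $1,1,3,3,5,5,\dots$. Term by term, they are at least $1,1,2,3,\dots,n$. Hence
\[
\sum_{k=0}^nM_{n,k}\ \le\ 2+\sum_{j=2}^n\frac1{\sqrt j}\ \le\ 2+\sum_{j=2}^n2\big(\sqrt j-\sqrt{j-1}\big)\ =\ 2\sqrt n\,.\qedhere
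\]
\end{proof}

\textbf{Exponential moment.}
Fix $\eta$, let $p=\LD(g_\eta)$, and define
\[
Z_\eta(S)=\sup_{C>0}\ \exp\Big(n\,\Delta_C\big(\LS(g_\eta),\LD(g_\eta)\big)\Big)\,.
\]
By continuity the supremum may be taken over rational $C$, so $Z_\eta(S)$ is measurable in $(\eta,S)$. Since $g_\eta$ takes values in $\{-1,1\}$, its loss on each example is $0$ or $1$. Thus $\LS(g_\eta)=k/n$ with probability $B_{n,k}(p)$. Take $q=k/n$ in \eqref{eq:tilt}, raise to the power $n$ and multiply by $\binom nk$. For every $C>0$, this gives
\[
B_{n,k}(p)\,e^{n\Delta_C(k/n,\,p)}=B_{n,k}(r)\le M_{n,k}\,.
\]
Taking the supremum over $C$ and summing over the values of $k$ that have positive probability, we obtain from Lemma~\ref{lem:sum}
\begin{equation}\label{eq:moment}
\E_{S\sim\D^n}Z_\eta(S)\ \le\ 2\sqrt n\,.
\end{equation}

\textbf{Related estimates.}
Inequality~\eqref{eq:drop} is a form of the classical fact that $(1+1/j)^j$ increases with $j$, and the product estimate in \eqref{eq:tie} is the textbook inequality of Wallis type. Sharper estimates of $M_{n,k}$ follow from Stirling's formula \citep[see, e.g.,][]{maurer,zhu}. The point of Lemma~\ref{lem:sum} is that they are unnecessary. The crude bound \eqref{eq:tie} already has the right sum, and it is exact at $k=0$ and $k=n$, so small samples need no separate treatment.

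\section{Generalization to aggregated networks}\label{sec:aggregate}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first bound $\LD(G_\theta)$ by \eqref{eq:cform}, and then show that \eqref{eq:cform} equals the supremum in \eqref{eq:klform}.

\medskip
\textbf{The bound.}
By \eqref{eq:moment}, Tonelli's theorem and Markov's inequality, the event
\[
\E_{\eta\sim P}Z_\eta(S)\le\frac{2\sqrt n}\delta
\]
has probability at least $1-\delta$. It involves neither $\theta$ nor $C$. On this event, for all $\theta\in\R^D$ and $C>0$,
\begin{align*}
\ln\frac{2\sqrt n}\delta\ \ge\ \ln\E_{\eta\sim Q_\theta}\Big[\frac{P(\eta)}{Q_\theta(\eta)}\,Z_\eta(S)\Big]
\ &\ge\ n\E_{\eta\sim Q_\theta}\Delta_C\big(\LS(g_\eta),\LD(g_\eta)\big)-\K(\theta,\mu)\\
&\ge\ n\,\Delta_C\big(\LS(G_\theta),\LD(G_\theta)\big)-\K(\theta,\mu)\,.
\end{align*}
The second step uses the definition of $Z_\eta$ and Jensen's inequality for the logarithm. The third uses Jensen's inequality for $\Delta_C$, together with \eqref{eq:linear}. Thus $\Delta_C(\LS(G_\theta),\LD(G_\theta))\le\xi_\theta$ for all $C>0$. By \eqref{eq:solve}, $\LD(G_\theta)$ is at most the infimum in \eqref{eq:cform}.

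\medskip
\textbf{The equality.}
Let $q=\LS(G_\theta)$, and let $\beta$ be that infimum. Letting $C\to\infty$ shows that $\beta\le1$. We claim that
\begin{equation}\label{eq:dual}
\sup_{C>0}\Delta_C(q,p)=\kl(q\|p)\qquad\text{for all }p\in[q,1]\,.
\end{equation}
If $0<p<1$, taking logarithms in \eqref{eq:tilt} gives $\Delta_C(q,p)=\kl(q\|p)-\kl(q\|r)$. As $C$ ranges over $(0,\infty)$, the bias $r$ ranges over $(0,p)$. It can therefore approach $q$, and the infimum of $\kl(q\|r)$ is $0$. At the endpoints, \eqref{eq:dual} follows from $\Delta_C(0,0)=0$ and $\Delta_C(q,1)=C(1-q)$.

By \eqref{eq:dual} and \eqref{eq:solve}, for all $p\in[q,1]$,
\[
\kl(q\|p)\le\xi_\theta\quad\Longleftrightarrow\quad p\le\beta\,.
\]
The choice $p=q$ shows that $\beta\ge q$. Hence $\beta$ is the largest $p\in[0,1]$ such that $\kl(q\|p)\le\xi_\theta$.
\end{proof}

\textbf{Related duality arguments.}
Identity~\eqref{eq:dual} is Proposition~2.1 of \citet{germain09}. \citet{rodriguez} derive it from the variational formula of \citet{dv}, and the argument above is the standard proof of that formula on a two-point space. \citet{letarte} instead compute the maximizing $C$. We never need a maximizer, so the case of zero empirical loss, where none exists, is covered with the others.

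\section{Conclusion and perspectives}\label{sec:conclusion}

The generalization bound for binary activated networks follows, with its original constant and for every sample size, from the inequalities of Markov and Jensen, the change of bias \eqref{eq:tilt}, and the observation \eqref{eq:drop}. Our argument concerns a fixed $n$, as does Theorem~\ref{thm:main}. The betting approach of \citet{jang} requires more work but holds for all $n$ on a single event. It would be interesting to find an equally direct proof of that stronger statement.

\appendix

\section{Supplementary material: the general Seeger--Maurer theorem}\label{sec:general}

The brevity of the proof does not come from the special setting. Consider any measurable family of predictors $f$, any loss with values in $[0,1]$, and any prior $P$. The Seeger--Maurer theorem states that, with probability at least $1-\delta$, every posterior $Q$ satisfies
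\[
\kl\Big(\E_{f\sim Q}\LS(f)\,\Big\|\,\E_{f\sim Q}\LD(f)\Big)\ \le\ \frac1n\Big[\KL(Q\|P)+\ln\frac{2\sqrt n}\delta\Big]\,.
\]
It follows for every $n\ge1$ from the argument above, with three standard adjustments.

\textbf{Two-sided bound.}
Let $C$ range over $\R$, including in the definition of $Z_f$. Identity~\eqref{eq:tilt} and the convexity of $\Delta_C$ still hold. For $0<p<1$, the bias $r$ now ranges over $(0,1)$. Moreover, $\Delta_C(q,0)=-Cq$ and $\Delta_C(q,1)=C(1-q)$. Hence $\sup_{C\in\R}\Delta_C(q,p)=\kl(q\|p)$ on all of $[0,1]^2$.

\textbf{Bounded losses.}
We reduce to coins, as in \citet[Lemma~3]{maurer}. Fix $f$ and let $p=\LD(f)$. Given $S$, toss $n$ independent coins with biases $\ell(f(\x_i),y_i)$, and let $N$ count the successes. Then $\E[N/n\mid S]=\LS(f)$, while unconditionally $N$ is binomial with parameters $n$ and $p$. Jensen's inequality gives $Z_f(S)\le\E[\sup_Ce^{n\Delta_C(N/n,\,p)}\mid S]$, so \eqref{eq:moment} still holds.

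\textbf{Arbitrary posteriors.}
We may assume that $\KL(Q\|P)<\infty$, so that $Q$ has a density $\rho$ with respect to $P$. Then $\E_{f\sim P}Z_f\ge\E_{f\sim Q}[Z_f/\rho(f)]$, and the two applications of Jensen's inequality in Section~\ref{sec:aggregate} are unchanged. Taking the supremum over $C\in\R$ gives the statement.

\end{document}
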